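# Synthesizing Ratio-Optimal Systems for Terminating Single-Exit Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show how to construct, in polynomial time, a system with optimal expected long-run cost ratio in a probabilistic environment that uses recursion. The environment is a finite Markov decision process that calls recursive procedures. We assume that procedures return no value (they have a single exit) and that every call returns almost surely, whatever the system does. The expected duration of a call may be infinite.

In this setting costs accumulate at different polynomial speeds, the ratio need not converge, and the usual linear program gives wrong answers. We identify the part of the process that can be made to dominate a run, and we prove that a fractional linear program on this part gives the exact optimum.

The resulting finite-state system is optimal among all finite-memory systems, including those that store data on the stack. For mean payoff it is optimal among all strategies. If steps may cost nothing, unbounded memory can be strictly better, and we compute that optimum in polynomial time as well. If procedures may return values, the optimum over all strategies cannot even be approximated.

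## 1 Introduction

Quantitative synthesis asks for the best system among the correct ones. Many measures of quality are ratios, such as failures per request or energy per completed job. Von Essen and Jobstmann [11] showed how to minimize the expected long-run ratio of two costs when the environment is a finite Markov decision process (MDP). They allow both costs to be zero and evaluate each run by a limit inferior. Their solution rests on the law of large numbers: under a memoryless strategy every move has a limit frequency, and the best frequencies solve a fractional linear program.

In this paper the environment is recursive. Think of a server whose jobs spawn further jobs, which are kept on a stack. The system decides how to treat the topmost job, and chance decides which jobs replace it. We assume that a job passes no result to the jobs below it and is completed almost surely under every strategy. Its expected duration may be infinite. This is the *critical* case, which describes a server at full load.

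In the critical case limit frequencies need not exist. A critical procedure that is called $n$ times runs for about $n^2$ steps. If it calls another critical procedure, that one runs for about $n^4$ steps. Only the fastest costs show in the ratio, and among equally fast procedures each dominates infinitely often. The system controls these speeds, and with memory it can decide when to cut a recursion short. The limit inferior and the zero costs now determine the answer.

We solve the synthesis problem for such environments exactly and in polynomial time, both for finite-memory systems and for arbitrary strategies. The two optima can differ, which cannot happen in finite MDPs. The reason is that a critical recursion without costs is a fair game, in which a system with counters can play for ever higher stakes. Our proof shows that this is the only advantage of unbounded memory: it turns some equations of the linear program into inequalities. The same effect makes approximation undecidable once procedures return values.

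**Related Work.** Ratio objectives entered synthesis in [4], and probabilistic environments in [7]. Finite MDPs with ratio objectives are treated in [3, 9, 11, 12]. Gimbert's theorem [17], which gives memoryless strategies in [11], needs a finite state space.

Recursive MDPs are due to Etessami and Yannakakis [14]. They solve termination problems for a single exit and prove undecidability for several exits; we reuse their encoding of probabilistic automata. Expected total rewards are optimized in [13], and Rothblum [19] studies expected rewards in branching models with spectral radius at most one. In the critical case, expectations do not determine the ratio along a run. Long-run averages of recursive programs were studied without control, under finiteness assumptions, in [5, 10], and without probabilities in [8].

Brázdil et al. [6] show that every non-terminating probabilistic pushdown automaton amounts to a finite Markov chain that calls almost surely terminating procedures. Our model is the controlled version of this normal form, and Lemma 5 adapts their martingale bounds. Dyadic exponents are classical for decomposable critical branching processes [16]. Ajdarów and Kučera [1, 2] compute worst-case growth exponents for MDPs with counters. We have to compare competing exponents on a single run, and then resolve the constants. That fair games can defeat the law of large numbers is an old observation (cf. [15]).

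## 2 Preliminaries

**Recursive MDPs.** A *recursive MDP* (RMDP) has a finite set $S$ of *main symbols*, a disjoint finite set $P$ of *procedures*, an initial symbol $s_0\in S$, and finitely many *moves*. A move $m$ has an *owner* $X_m\in S\cup P$, costs $c_1(m),c_2(m)\in\mathbb N$, and a rational distribution $p_m$ with finite support. The support lies in $P^*$ if $X_m\in P$, and in $P^*S$ otherwise. Every symbol owns a move. Numbers are given in binary.

A configuration is a stack with its top on the left, initially $s_0$. In each *step* the system picks a move $m$ of the top symbol, and the environment replaces that symbol by a word drawn from $p_m$. For $P=\emptyset$ this is a finite MDP. The *parent* of a step is the step that pushed its symbol. A step on a procedure, together with all its descendants, is a *call*.

**Strategies and systems.** A *strategy* may use the history, private memory and coin flips. The RMDP is *terminating* if, under every strategy, a call of any procedure is almost surely finite. This can be checked in polynomial time [14].

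A *finite-memory system* has finitely many states and may attach a label from a finite set to each stack entry. It chooses its move, possibly at random, from its state, the top symbol and the top label. After seeing the drawn word, it updates its state and labels the new entries. A *finite-state system* uses no labels.

**Ratio objective.** Let $C_i(t)$ be the sum of $c_i$ over the first $t$ steps, and let $C=C_1+C_2$. The payoff of [11] is
$$\mathcal R=\lim_{u\to\infty}\liminf_{t\to\infty}\frac{C_1(t)-C_1(u)}{1+C_2(t)-C_2(u)}.$$
Thus $\mathcal R=0$ if $C$ is bounded, and $\mathcal R=\liminf C_1/C_2\in[0,\infty]$ otherwise. Finite prefixes and steps without cost do not affect $\mathcal R$.

**Graphs and balance.** Let $M(m,Y)$ be the expected number of occurrences of $Y$ in a word drawn from $p_m$. If it is positive, $Y$ is a *child* of $m$.

For a set $A$ of moves, $V(A)$ is the set of their owners. The graph of $A$ has vertices $V(A)$ and edges from owners to children. Its strongly connected components are the *components* of $A$. A component is *fed* if it has an incoming edge from another component, and a *source* otherwise. We call $A$ *closed* if all its children lie in $V(A)$. A *selector* is a closed set with at most one move per symbol; it defines a memoryless strategy.

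For a vector $y\ge0$ indexed by moves, put
$$\operatorname{bal}_y(X)=\sum_{m:\,X_m=X}y(m)-\sum_m y(m)M(m,X).$$
The vector is *balanced* if $\operatorname{bal}_y=0$.

**Two facts from probability.**

- **(F1)** Let $t_1<t_2<\dots$ be stopping times. Let the event $B_i$ be decided by time $t_i+\ell$ and have conditional probability at most $\eta$ at time $t_i$. Then almost surely at most $\eta r+o(r)$ of $B_1,\dots,B_r$ occur. To see this, split the indices modulo $\ell+1$ and use Azuma's inequality.
- **(F2)** Let $\xi_i\ge0$ and $\sup_i\mathbb E\,\xi_i^p<\infty$, where $0<p\le1$. Then almost surely $\sum_{i\le r}\xi_i=O(r^{1/p+\varepsilon})$ for every $\varepsilon>0$. This follows from $(\sum\xi_i)^p\le\sum\xi_i^p$, Markov's inequality at $r=2^j$, and the Borel–Cantelli lemma.

## 3 Synthesis with Ratio Objective in Recursive Environments

**Definition 1 (Values).** $\mathrm{Val}$ is the infimum of $\mathbb E[\mathcal R]$ over all strategies. $\mathrm{Val}_{\rm fin}$ is the infimum over all finite-memory systems.

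Safety and cost automata that read only the main steps can be multiplied into $S$, as in [11]. To enforce a set of forbidden moves, we delete them and then repeatedly delete every move with a child that has no move left. We assume that this has been done.

**Server-client example.** Write $X\to\alpha\mid\beta$ for a move that draws $\alpha$ or $\beta$ with probability $1/2$ each, and $\epsilon$ for the empty word. In each round a server receives a job $X$ from one client and a job $Y$ from another. It has two ways to treat $Y$.

| Move | Costs $(c_1,c_2)$ |
|---|---|
| $s\to XYs$ | $(1,1)$ |
| $X\to XX\mid\epsilon$ | $(0,1)$ |
| $Y\to YY\mid\epsilon$ | $(9,1)$ |
| $Y\to YYZ\mid\epsilon$ | $(1,1)$ |
| $Z\to ZZ\mid\epsilon$ | $(1,1)$ |

With the first move of $Y$, both clients use about $n^2$ steps in $n$ rounds. The ratio oscillates between $0$ and $9$, so $\mathcal R=0$. With the second move, $Z$ uses about $n^4$ steps and $\mathcal R=1$. The balance equations do not see this difference, since in both cases the move of $X$ alone is a balanced vector of ratio $0$.

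Now consider a server with three moves:

- $s\to Xs$ at cost $(1,0)$;
- $X\to XX\mid\epsilon$ at cost $(0,0)$;
- an acknowledgment $X\to\epsilon$ at cost $(0,1)$.

A round yields at most one acknowledgment on average, and $\mathrm{Val}_{\rm fin}=1$. A strategy may instead wait, in round $n$, until $\lceil n\log n\rceil$ jobs are pending and then acknowledge them all. This succeeds with probability about $1/(n\log n)$, hence infinitely often. So $\mathrm{Val}=0$.

We prove the following theorems in Section 4.

**Theorem 1 (Finite-state synthesis).** For a terminating RMDP, $\mathrm{Val}_{\rm fin}$ is rational or $\infty$. It is attained by a pure finite-state system whose move depends only on the top symbol and the last main symbol seen on top. The value and the system can be computed in polynomial time.

**Theorem 2 (Unrestricted synthesis).** For a terminating RMDP, $\mathrm{Val}$ is rational or $\infty$, and a pure strategy attains it. The value and a finite description of this strategy can be computed in polynomial time. If $c_1(m)+c_2(m)>0$ for all moves, and in particular for mean payoff, then $\mathrm{Val}=\mathrm{Val}_{\rm fin}$. In general the values differ.

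Hence we can also decide in polynomial time whether some finite-state system is optimal among all strategies.

An RMDP *with return values* has a finite control state in addition. Moves are owned by pairs of a control state and a symbol, and $p_m$ also draws the next control state.

**Theorem 3 (Return values).** For terminating RMDPs with return values, no algorithm approximates $\mathrm{Val}$ within $1/8$, even if $\mathrm{Val}\in[0,1]$ is promised.

## 4 Calculating an Optimal Strategy

We fix a terminating RMDP. We first define the linear programs. We then show that no strategy beats them, and finally turn their solutions into strategies.

### 4.1 Loops

The *blocks* are $S$ and the components of the set of all procedure moves. A procedure block is *below* $S$ and below every other block that can reach it. Every component of every set of moves lies within one block.

**Lemma 1 (Weights).** We can compute in polynomial time rational weights $h\ge1$ on the symbols, equal to $1$ on $S$, such that $\sum_{Y\in L}M(m,Y)h(Y)\le h(X_m)$ whenever $X_m$ lies in the block $L$.

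*Proof.* For a procedure block $L$, let $(Gh)(X)$ be the maximum of the left side over the moves of $X$. Brouwer's theorem, applied to $h\mapsto(h+Gh)/\|h+Gh\|_1$, gives a nonzero $h\ge0$ with $Gh=\mu h$. Strong connectivity gives $h>0$. The maximizing moves define a branching process whose mean matrix has spectral radius $\mu$. It dies out almost surely, so $\mu\le1$. Hence the inequalities are feasible, and linear programming solves them. ∎

For a subset $Z$ of a block and a move $m$ with $X_m\in Z$, put
$$\delta_Z(m)=h(X_m)-\sum_{Y\in Z}M(m,Y)h(Y)\ \ge 0 .$$
The move *leaks* from $Z$ if $\delta_Z(m)>0$. Expanding the definitions gives, for every vector $y$,
$$\sum_{X_m\in Z}y(m)\delta_Z(m)=\sum_{X\in Z}h(X)\Big(\operatorname{bal}_y(X)+\sum_{X_m\notin Z}y(m)M(m,X)\Big).\tag{1}$$

A *loop* is a nonempty set $K$ of moves with a strongly connected graph, none of which leaks from $V(K)$. Its children outside $V(K)$ are its *side symbols*. They lie in lower blocks.

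Let $\mathcal M_h$ be the finite MDP in which $m$ leads to each $Y$ in the block of $X_m$ with probability $M(m,Y)h(Y)/h(X_m)$, and otherwise to a sink $\bot$. The loops are exactly its end components other than $\bot$. So the maximal loops inside any set of moves are disjoint and computable in polynomial time. Moreover, if a selector contains no loop, its mean matrix has spectral radius below $1$, and its calls have finite expected length.

Let $F$ be the largest set of procedures in which every $X$ has a move $z(X)$ with cost $(0,0)$ and all children in $F$. These procedures are *free*. We give each free procedure an extra move, its *skip*, which pops it at no cost. A strategy can simulate a skip by playing $z$ until the call returns. So skips change neither termination nor $\mathrm{Val}$, and $h$ remains valid. The systems in the definition of $\mathrm{Val}_{\rm fin}$ do not use skips.

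A loop is *idle* if all its moves have cost $(0,0)$ and all its side symbols are free.

### 4.2 Reduction to a fractional linear program

For $D\subseteq P$ we define $\overline D\subseteq P$ block by block, from the bottom up. A symbol of the block $L$ belongs to $\overline D$ if it can reach $D\cup\{\bot\}$ almost surely in $\mathcal M_h$, using only moves whose children outside $L$ are in $\overline D$. Put $D_0=\overline\emptyset$ and $D_{k+1}=\overline{D_k'}$, where $D_k'$ consists of $D_k$ and the symbols of all procedure loops with side symbols in $D_k$.

These sets are computable in polynomial time, and $F\subseteq D_0$. Almost every run of $\mathcal M_h$ reaches $\bot$ or a loop, so induction over the blocks gives $D_{|P|}=P$.

**Lemma 2 (The sets $D_k$).**

(a) Let $A$ be a set of procedure moves with a strongly connected graph and all children in $V(A)\cup D_k$. If a move of $A$ leaks from $V(A)$, or if $V(A)$ meets $D_k$, then $V(A)\subseteq D_k$.

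(b) We can compute a selector $\tau$ on $P$ that skips all free procedures and in which every path starting in $D_k$ meets at most $k$ loops.

*Proof.* (a) Playing the moves of $A$ at random reaches $\bot$ or $D_k$ almost surely in $\mathcal M_h$. From $D_k$ we continue with the strategy that witnesses membership.

(b) Put $D_{-1}=D'_{-1}=\emptyset$. On $D'_{k-1}\setminus D_{k-1}$, choose moves from the maximal loops with side symbols in $D_{k-1}$. On $D_k\setminus D'_{k-1}$, use a memoryless strategy that reaches $D'_{k-1}\cup\{\bot\}$ almost surely and skips wherever possible.

No symbol of $D_k\setminus D'_{k-1}$ lies on a loop of $\tau$. A path in $D'_{k-1}\setminus D_{k-1}$ stays in one block until it enters $D_{k-1}$. Within one block it meets at most one loop, because it can leave a loop only through a side symbol. The claim follows by induction on $k$. ∎

Fix a maximal loop $E$ of main moves, that is, a maximal end component of the finite MDP on $S$. Let $\mathcal L_k$ and $T_k$, for $k\ge0$, be the least sets that satisfy two rules:

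- A loop $K$ is in $\mathcal L_k$ if its side symbols are in $D_k$, and $K\subseteq E$ or $V(K)\subseteq T_{k+1}$.
- A procedure is in $T_k$ if it is reachable from a side symbol of a loop in $\mathcal L_k$, by zero or more moves whose children are all in $D_k$.

Intuitively, at total cost $C$ we can afford about $C^{1/2^k}$ calls of a procedure in $D_k$. For a procedure in $T_k$ we can also arrange that many calls.

Since $D_k\subseteq D_{k+1}$, we have $T_k\subseteq T_{k+1}$. Each passage from a loop of $\mathcal L_k$ to the loops of $\mathcal L_{k+1}$ that justify it climbs to a higher block. So $\mathcal L_0$ and $T_0$ depend only on the indices $k\le|P|$. Working with maximal loops, we obtain them in polynomial time.

**Definition 2 (Programs for $E$).** Let $A^*$ consist of the moves of the loops in $\mathcal L_0$, and the moves with owner in $T_0$ and all children in $D_0$. Let $\Gamma$ be the set of symbols of $T_0$ that lie on an idle loop. The *general program* has variables $y(m)\ge0$ for $m\in A^*$ and reads
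$$\text{minimize } c_1\cdot y\quad\text{subject to}\quad(c_1+c_2)\cdot y=1,\qquad\operatorname{bal}_y\ge0\text{ on }\Gamma,\qquad\operatorname{bal}_y=0\text{ elsewhere}.$$
If its optimum is $\theta$, let $\lambda(E)=\theta/(1-\theta)\in[0,\infty]$. This is the least ratio $c_1\cdot y/c_2\cdot y$. The *balanced program* demands $\operatorname{bal}_y=0$ on $\Gamma$ as well, and defines $\lambda_{\rm fin}(E)$ in the same way. If $E$ contains an idle loop, we put $\lambda(E)=\lambda_{\rm fin}(E)=0$ instead.

Lemma 7 shows that the programs are feasible whenever they are used. With $w=c_1-\theta(c_1+c_2)$, we have $w\cdot y\ge0$ for all $y\ge 0$ on $A^*$ that satisfy the balance constraints. Farkas' lemma therefore gives numbers $\varphi(X)$ with
$$w(m)\ge\varphi(X_m)-\sum_YM(m,Y)\varphi(Y)\qquad(m\in A^*).\tag{2}$$
Equality holds on the support of an optimal solution. The skips show that $\varphi\le0$ on $F\cap T_0$. For the general program we also get $\varphi\ge0$ on $\Gamma$, and hence $\varphi=0$ on $\Gamma$.

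**Lemma 3 (Vertices).** Every vertex $y$ of either program has one of two forms.

(i) It is balanced. Its support is a selector with exactly one loop $K_0$, from which the whole support is reachable. Moreover $K_0\in\mathcal L_0$, and the remaining symbols of the support form a set $B\subseteq T_0$.

(ii) It is proportional to the expected move counts in a call of some $X\in\Gamma$ under a selector without loops.

*Proof.* The support of $y$ is closed. As $y$ is a vertex, every solution of the balance constraints whose moves and slacks are supported within those of $y$ is a multiple of $y$.

By (1), a component of the support contains a leaking move if it is fed or has positive balance. In such a component, select that move, and at the other symbols select moves along shortest paths to it. This selection contains no loop.

If $\operatorname{bal}_y(X)>0$ for some $X$, make this selection in all components reachable from $X$. The expected counts in a call of $X$ then give (ii).

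Otherwise, by (1), the moves of a source component form a loop. Choose in it a loop $K_0$ with one move per symbol, and select as above in the components reachable from its side symbols. Take the stationary distribution of $K_0$ in $\mathcal M_h$, divide it by $h$, and add the expected counts of the side calls. The result is balanced, so it is a multiple of $y$.

The side symbols of $K_0$ lie in $D_0$, and every procedure in $V(A^*)$ lies in $T_1$. Hence $K_0\in\mathcal L_0$. Lemma 2(a), applied from the bottom up, gives $B\subseteq D_0$. Therefore $B\subseteq T_0$. ∎

### 4.3 Counting moves along a run

The lemmas of this subsection hold for every strategy. Among the first $t$ steps, let $N_m$, $N_X$ and $N_Z$ count those with move $m$, with symbol $X$, and with a symbol in $Z$. An *entry* of $Z$ is a step in $Z$ that has no parent in $Z$. Let $I_Z$ count the entries of $Z$, and let $\Lambda_Z$ count the steps whose move leaks from $Z$. In almost sure estimates, constants may depend on the run.

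Let $\eta_\ell$ be the largest probability, over all procedures and strategies, that a call lasts more than $\ell$ steps. This probability is continuous on the compact space of behavioral strategies and decreases to $0$ pointwise. By Dini's theorem, $\eta_\ell\to0$.

**Lemma 4 (Almost all pushed symbols are treated).** Almost surely, for every child $Y$ of a move $m$, the number of steps on $Y$ whose parent used $m$ is $M(m,Y)N_m+o(N_m)+O(1)$.

*Proof.* By the law of large numbers, this estimate holds for the number of copies of $Y$ pushed by $m$. It remains to bound the copies still on the stack. Among main steps, only the last one can have such copies. A procedure step has them only if its call is unfinished. Apart from the last $\ell$ steps, such a call lasts more than $\ell$ steps. By (F1) this concerns at most $\eta_\ell N_m+o(N_m)+O(1)$ steps with move $m$, and $\ell$ is arbitrary. ∎

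**Lemma 5 (Size of a call).** There is a constant $\gamma$ with the following properties. Let a call of a procedure $X$ in the block $L$ start after any history, and let $T$ be its number of steps in $L$. Let $r\ge1$.

(a) $\Pr(T>r)\le\gamma r^{-1/2}$.

(b) For $Z\subseteq L$, consider the proper descendants of the first step that lie in $Z$ and have no ancestor in $Z$ strictly between them and the first step. Their expected number is at most $\gamma$.

(c) Suppose $X$ lies on a loop $K$ and only moves of $K$ are used on $V(K)$. Then $\Pr(T>r)\ge r^{-1/2}/\gamma$. With probability at least $1/(\gamma r)$, the call has at some time at least $r$ symbols of $V(K)$ on the stack.

*Proof.* Let $\Phi$ be the total weight $h$ of the symbols of $L$ that the call has on the stack. It changes only at steps in $L$. By Lemma 1 it is a nonnegative supermartingale, and its increments are bounded by some $\beta$.

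(a) Choose $\ell$ with $\eta_\ell\le1/2$. A *phase* starts with a step in $L$ and ends when the call of that step returns or $\ell$ steps have passed. The next phase starts at the next step in $L$. The change $\Delta$ of $\Phi$ in a phase satisfies $|\Delta|\le\ell\beta$. Given the past, it also satisfies $\mathbb E\Delta\le0$ and $\Pr(\Delta\le-1)\ge1/2$.

Stop between phases when $\Phi=0$ or $\Phi\ge a$. Until then, the nonnegative quantity $\Phi\cdot(2a+2\ell\beta-\Phi)$ drops by at least $1/2$ per phase in expectation. So the expected number of phases is $O(a)$. We stop with $\Phi\ge a$ with probability at most $h(X)/a$. Thus $\Pr(T>r)\le h(X)/a+O(a/r)$, and we take $a=\sqrt r$.

(b) When one of the steps in question is reached, keep the weight of its symbol in $\Phi$ forever and ignore its call. The modified process is still a nonnegative supermartingale, and its final value bounds the count.

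(c) Now $\Phi$, indexed by the steps in $L$, is a martingale. For integer $r$ we have $\mathbb E\Phi_r\ge1$. By (a),
$$\mathbb E\Phi_r^2\le h(X)^2+\beta^2\,\mathbb E\min(T,r)=O(\sqrt r).$$
The Cauchy–Schwarz inequality gives $1\le\mathbb E\Phi_r^2\cdot\Pr(T>r)$. For the last claim, apply optional stopping when $\Phi$ reaches $0$ or at least $r\max h$. ∎

**Lemma 6 (Square-root law).** Almost surely the following hold for every subset $Z$ of a procedure block and every $\varepsilon>0$.

(a) $N_Z=O(I_Z^{2+\varepsilon})$.

(b) $\Lambda_Z=O(I_Z^{1+\varepsilon})$. This also holds for $Z\subseteq S$.

(c) $N_X-\sum_{X_m\in Z}N_mM(m,X)=O(I_Z^{1+\varepsilon})$ for $X\in Z$.

(d) $I_Z=O(\Lambda_Z^{1+\varepsilon}+N_Z^{1/2+\varepsilon})$.

*Proof.* Every step in $Z$ belongs to the call of an entry. So (a) follows from Lemma 5(a) and (F2), with $p$ close to $1/2$.

By Azuma's inequality, the number of copies of $X$ pushed by $m$ is $M(m,X)N_m+O(N_m^{1/2+\varepsilon})$. Let $\Psi\ge0$ be the weight of the symbols of $Z$ that were pushed by steps in $Z$ and are still on the stack. Let $W$ be the total weight of the entries so far, so $I_Z\le W\le I_Z\max h$. Then
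$$\Psi+\sum_{X_m\in Z}N_m\delta_Z(m)=W+O(N_Z^{1/2+\varepsilon}).\tag{3}$$
Together with (a), this bounds both $\Lambda_Z$ and $\Psi$ as claimed in (b). Claim (c) follows, since $N_X$ equals the entries on $X$, plus the copies of $X$ pushed from $Z$, minus those still on the stack.

For $Z\subseteq S$, a leaking move has a main child outside $Z$. The main steps leave $Z$ at most $I_Z$ times, so Lemma 4 gives (b).

For (d), call an entry *nested* if it has an ancestor in $Z$. The closest such ancestor has a child in the same block but outside $Z$, so its move leaks. By Lemma 5(b) and (F2), there are $O(\Lambda_Z^{1+\varepsilon})$ nested entries. Just before any other entry we have $\Psi=0$, because the stack was pushed by ancestors of the current step. Apply (3) just before the last entry that is not nested. It shows that there are $O(\Lambda_Z+N_Z^{1/2+\varepsilon})$ such entries. ∎

### 4.4 No strategy beats the program

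**Lemma 7 (Lower bound).** Under any strategy, almost every run eventually takes all its main moves from one maximal end component $E$ and satisfies $\mathcal R\ge\lambda(E)$. Under a finite-memory system, almost every run satisfies $\mathcal R\ge\lambda_{\rm fin}(E)$. Both programs are feasible if $E$ has no idle loop.

*Proof.* The main steps form an infinite run of a finite MDP, so $E$ exists [3]. Fix a run that satisfies Lemmas 4 and 6. We may assume that $E$ has no idle loop.

Let $\theta$ be the optimum of the program in question. If the program is infeasible, put $\theta=2$; then (2) is still solvable. We show that $C\to\infty$ and $\liminf C_1/C\ge\theta$. Since $C_1\le C$, applying this to a finite-state system that stays in $E$ also proves feasibility.

Take any sequence of times tending to infinity. Pass to a subsequence along which all quotients used below converge in $[0,\infty]$. All limits refer to this subsequence.

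*Step 1: heavy moves.* Call $m$ *heavy* if $N_m/(1+C)\to\infty$. Heavy moves have no cost, and by Lemma 4 they form a closed set $H$. So the procedures in $V(H)$ are free.

We claim that every symbol of $V(H)$ is reachable in $H$ from an idle loop contained in $H$. Let $Z$ be a source of $H$. Then $I_Z=O(1+C)=o(N_Z)$. By Lemma 4, the limit of $(N_m/N_Z)_{X_m\in Z}$ has balance $0$ on $Z$. By (1), the moves of a source of its support form a loop. They are heavy, so this loop is idle, which proves the claim.

As $E$ has no idle loop, no main move is heavy. Thus $N_S=O(1+C)$, and so $C\to\infty$.

*Step 2: speeds.* For a counter $N$, let $e(N)=\lim\log(1+N)/\log C$. Put
$$A_k=\{m: e(N_m)\ge2^{-k}\}.$$
By Lemma 4, $A_k$ is closed, and a component $Z$ of $A_k$ is fed exactly if $e(I_Z)\ge2^{-k}$.

If $Z$ is a source, Lemma 6(b) gives $e(\Lambda_Z)<2^{-k}$. So the moves of $A_k$ in a source form a loop. Every fed component is therefore reachable from a side symbol of such a loop, and consists of procedures.

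We claim that every fed component $Z$ of $A_k$ lies in $D_k$. We use induction on $k$ and, for fixed $k$, treat the components from the bottom up. So the moves of $A_k$ in $Z$ have all their children in $Z\cup D_k$. If one of them leaks, Lemma 2(a) applies. Otherwise $e(\Lambda_Z)<2^{-k}\le e(I_Z)$, and Lemma 6(d) gives $e(N_Z)\ge2^{1-k}$. There are two cases.

- If $k=0$, then $Z$ owns a heavy move and so contains a free procedure.
- If $k>0$, then $Z$ contains a symbol of $V(A_{k-1})$. By induction, this symbol lies in $D_{k-1}$ or on a loop with side symbols in $D_{k-1}$.

In both cases $Z$ meets $D_k$, and Lemma 2(a) proves the claim.

*Step 3: $A_0\subseteq A^*$.* We show that fed components of $A_k$ lie in $T_k$ and that source loops of $A_k$ belong to $\mathcal L_k$. We treat all $k$ at once, by induction over the blocks from the top down.

A fed component is reached from a side symbol of a source loop in a higher block. By Step 2, the moves on the way have all their children in $D_k$. So the component lies in $T_k$.

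A source loop has its side symbols in $D_k$. If it consists of main moves, it lies in $E$. If it is a procedure loop on $Z$, let $Z'\supseteq Z$ be its component in $A_{k+1}$. Lemma 6(a) gives $e(I_{Z'})\ge e(N_{Z'})/2\ge2^{-k-1}$. So $Z'$ is fed, and we have just seen that $Z'\subseteq T_{k+1}$. In both cases the loop belongs to $\mathcal L_k$.

*Step 4: the constant.* Let $U$ be the set of symbols of $V(H)$ that lie in fed components of $A_0$. Then $U\subseteq F\cap T_0$, so $\varphi\le0$ on $U$. We claim that $\varphi=0$ on $U$ for the general program.

Let $Z$ be a source of $A_0$ that owns heavy moves. Sum (2) over these moves with weights $N_m$. Since $e(I_Z)<1$ and the other moves of $Z$ occur $O(C)$ times, Lemma 6(c) shows that the terms for symbols of $Z$ add up to $O(C)$. Hence
$$\sum_{m\in H,\,X_m\in Z}N_m\sum_{Y\notin Z}M(m,Y)\,|\varphi(Y)|=O(C).$$
So $\varphi$ vanishes at the children of these moves outside $Z$.

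Next, $\varphi$ vanishes on every idle loop within a fed component of $A_0$, because its symbols lie in $\Gamma$. Finally, if a heavy move has an owner in $U$ at which $\varphi$ vanishes, then by (2) it vanishes at all its children. By Step 1, these three cases cover $U$.

For $X\notin U$ we have $\operatorname{bal}_N(X)=o(C)$, where $N=(N_m)_m$. If $X\notin V(H)$, then $X$ is not a child of a heavy move, and this follows from Lemma 4. Otherwise $X$ lies in a source of $A_0$, and it follows from Lemma 6(c).

Moves outside $A_0$ occur $o(C)$ times. Summing (2) over $A_0\subseteq A^*$ therefore gives
$$C_1-\theta C=w\cdot N\ \ge\ \sum_X\varphi(X)\operatorname{bal}_N(X)-o(C)=-o(C).$$
This proves the bound for arbitrary strategies.

*Step 5: finite memory.* Under a finite-memory system, the law of a call depends only on the state, symbol and label at its start. If for this triple the call is almost surely without cost, then the symbol is free. Replace every such call by a skip, and privately sample the state of the system after the call. This preserves the joint law of $E$ and $\mathcal R$.

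There are finitely many triples. So there are $\ell$ and $p>0$ such that each remaining procedure step, other than a skip, leads to a cost within $\ell$ steps with conditional probability at least $p$. By (F1), applied to the complementary events, there are $O(1+C)$ such steps.

So no loop is heavy, and $H=\emptyset$ by Step 1. Then $U=\emptyset$, and Step 4 needs no condition on $\Gamma$. It therefore applies to the balanced program. ∎

### 4.5 From a solution to a finite-state system

Consider a selector $\sigma$ whose main moves form a loop. We start in this loop and ignore unreachable symbols. The *depth* $d(X)$ is the largest number of procedure loops of $\sigma$ met by a path from the main loop to $X$. It is constant on each loop.

**Lemma 8 (A deepest loop dominates infinitely often).** Let $K$ be a loop of $\sigma$ of maximal depth. Under $\sigma$, almost surely, the vector $N/N_{V(K)}$ has a balanced limit point whose support consists of the moves reachable from $K$.

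*Proof.* On a component $Z$ that is not a loop, the mean matrix has spectral radius below $1$. So Lemma 4 gives $I_Z\le N_Z=O(1+I_Z)$.

Let $N'$ count the steps in loops other than $K$. It suffices to find times at which $N'=o(N_{V(K)})$. At these times $N/N_{V(K)}$ is bounded. Each limit point is balanced by Lemma 4, so its support is closed. By (1), every source of the support is a loop, and hence is $K$.

If $K$ is the main loop, there is no other loop and we are done. Otherwise let $t_n$ be the time of the $n$-th return to the initial symbol. For a procedure loop on $Z$, condition on the tree of steps up to $t_n$, cut off at the entries of $Z$. The calls at these $r=I_Z(t_n)$ entries are independent. For $ar^2\ge1$, Lemma 5 gives
$$\Pr(N_Z>ar^2)=O(a^{-1/2}),\qquad\Pr(N_Z\le ar^2)\le\exp(-a^{-1/2}/\gamma).\tag{4}$$
The first bound is Markov's inequality for the call sizes truncated at $ar^2$. The second considers the largest call.

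We now use induction over the components from the top down. By Lemma 4 and (4), $N_X(t_n)/n^{2^{d(X)}}$ and its reciprocal are bounded in probability for every $X$.

Put $q=n^{2^{d(K)}}$. There is thus a constant $b$ such that, for all large $n$, with probability at least $1/2$ we have $N'(t_n)\le bq$ and $I_{V(K)}(t_n)\ge\sqrt q/b$. No other loop is reachable from $K$, so this event depends only on the tree cut off at the entries of $V(K)$.

By the second bound in (4), for each $a$ the probability of $N_{V(K)}(t_n)\ge aN'(t_n)$ stays bounded away from $0$. Hence $\limsup_nN_{V(K)}(t_n)/N'(t_n)\ge a$ with positive probability. This is a tail event of the independent excursions between returns, so it has probability $1$. ∎

**Lemma 9 (Routes).** Let the *target* be a loop $K_0\in\mathcal L_0$ with one move per symbol, or a symbol $X\in T_0$. We can compute a set $\rho$ of moves, at most one per symbol, with the following properties.

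(a) The main moves of $\rho$ form a loop in $E$, and $\rho$ leads from each of its symbols to the target. It contains $K_0$ in the first case and no move of $X$ in the second. No symbol of $V(\rho)$ lies below the block of the target.

(b) Let $\sigma\supseteq\rho$ be a selector with the same main moves. Let $Q\subseteq P\setminus V(\rho)$ have all its $\sigma$-children in $Q\cup V(\rho)$, and let $\sigma$ agree with $\tau$ outside $Q\cup V(\rho)$. Then no symbol outside $Q$ is deeper than the target.

*Proof.* We build loops $K_j\in\mathcal L_j$ and paths $\pi_j$ from the bottom up. If the target is $X$, let $\pi_0$ be a shortest path witnessing $X\in T_0$. If a procedure loop $K_{j-1}$ has been chosen, then $V(K_{j-1})\subseteq T_j$. Let $\pi_j$ be a shortest path witnessing this for any of its symbols.

The path $\pi_j$ starts at a child of a move $m$ of a loop in $\mathcal L_j$. In this loop select $m$, and at the other symbols select moves along shortest paths to $X_m$. The selected moves reachable from $X_m$ form $K_j$.

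Each new loop lies in a higher block, so no symbol is used twice and we end with a main loop. Let $\rho$ consist of the moves of all $K_j$ and $\pi_j$. This gives (a).

For (b), assign *level* $j$ to the owners of the moves of $K_j$ and $\pi_j$. From a symbol $Y'$ of level $j$, the route leads to the target through the $j$ procedure loops $K_{j-1},\dots,K_0$. None of them can reach $Y'$. So the target has depth at least $d(Y')+j$.

Let $Y\notin Q$, and take a path that witnesses $d(Y)$. We may assume that it visits every symbol of each loop it meets. Let $Y'$ be its last symbol in $V(\rho)$, of level $j$. After $Y'$ the path avoids $Q$, since it could leave $Q$ only through $V(\rho)$. So the remainder, if nonempty, is a path of $\tau$ starting in $D_j$, and each loop first met on it is a loop of $\tau$. Lemma 2(b) gives $d(Y)\le d(Y')+j$. ∎

**Lemma 10 (Memoryless strategies attain $\lambda_{\rm fin}$).** We can compute a selector without skips whose main moves form a loop in $E$ and under which $\mathcal R\le\lambda_{\rm fin}(E)$ almost surely.

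*Proof.* If $E$ has an idle loop, choose one with one move per symbol and play $z$ on procedures. Otherwise let $y$ be an optimal vertex of the balanced program, with $K_0$ and $B$ as in Lemma 3(i). Let $\rho$ be a route to $K_0$.

Follow $\rho$ on $V(\rho)$, the support of $y$ on $B$, and $\tau$ on all other procedures. Then replace each skip of a procedure $X$ by $z(X)$. We claim that the resulting selector $\sigma^\circ$ is as required.

Call a procedure *silent* if it cannot reach a move with nonzero cost in $\sigma^\circ$. Silent procedures are free and lie outside $V(\rho)$. For the analysis, let $\sigma$ be $\sigma^\circ$ with skips at the silent procedures. This does not change the law of $\mathcal R$. Lemma 9(b) applies to $\sigma$ with $Q=(B\cup F)\setminus V(\rho)$.

Let $K=K_0$ if $K_0$ has maximal depth, and otherwise let $K$ be any loop of maximal depth. In the first case, everything reachable from the side symbols of $K$ lies in $Q$, by Lemma 9(a). In the second case, everything reachable from $K$ lies in $Q$, by Lemma 9(b). Let $y'$ be the limit point given by Lemma 8. Its cost is nonzero, since every loop of $\sigma$ can reach a move with nonzero cost.

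Let $\psi=\varphi$ on $V(K_0)\cup B$, and $\psi=0$ elsewhere. Then $\psi\le0$ on $F\cap Q$. We claim that every move in the support of $y'$ satisfies
$$w(m)\le\psi(X_m)-\sum_YM(m,Y)\psi(Y).$$
There are three cases.

- If $m$ is in the support of $y$, this is (2) with equality.
- If $m=z(X)$ replaces a skip, then $\psi(X)=0$, because $X\notin B$ or $y$ skips $X$. The children of $m$ lie in $F\cap Q$, so the inequality holds.
- If $m$ skips a silent $X$, we need $\psi(X)=0$. This is clear unless $X\in B$. In that case the moves of $y$ reachable from $X$ have no cost, contain no loop and satisfy (2) with equality. This forces $\varphi(X)=0$.

Since $y'$ is balanced, summing gives $w\cdot y'\le0$. Hence $\liminf C_1/C\le\theta$. ∎

### 4.6 From a solution to a gambling strategy

**Lemma 11 (Gambling attains $\lambda$).** Some pure strategy stays in $E$ and achieves $\mathcal R\le\lambda(E)$ almost surely.

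*Proof.* By Lemma 10 we may assume $\lambda(E)<\lambda_{\rm fin}(E)$. An optimal vertex of the general program then has form (ii). So there are $X\in\Gamma$ and a selector $\kappa$ without loops under which a call of $X$ has an expected cost vector $u\ne0$ of ratio $\lambda(E)$. Choose an idle loop $K$ through $X$ with one move per symbol.

To *cash* a symbol $Y\in V(K)$, we play the moves of $K$ and skip its side symbols, but treat every $X$ that comes on top by a call under $\kappa$. The expected cost vector is $a_Yu$ with $0<a_Y<\infty$, because $K$ without the move of $X$ contains no loop.

A *gamble for $b$* treats a call of $X$ as follows. We play the moves of $K$ and skip its side symbols. If the call ever has at least $b$ symbols of $V(K)$ on the stack, we have a *hit*. We then cash all of them and skip the remaining side symbols. A gamble without a hit costs nothing.

By Lemma 5(c), a hit has probability at least $1/(\gamma b)$. By the weak law of large numbers, its cost vector is $a(u+\zeta)$, where $a\ge b\min_Ya_Y$ and $\zeta\to0$ in probability as $b\to\infty$, uniformly in the past.

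Let $\sigma$ follow a route to $X$, and $\tau$ elsewhere. It skips $X$. Apply Lemma 9(b) with $Q=F\setminus V(\rho)$. The symbols of $Q$ have no children, so no symbol at all is deeper than $X$. Thus $X$ is reachable from a loop of maximal depth. By Lemma 8, almost surely under $\sigma$,
$$N_X\to\infty\quad\text{and}\quad\limsup N_X/(1+C)>0.\tag{5}$$

Our strategy follows $\sigma$, but replaces each of its skips of $X$ by a gamble for $b=i(1+C)$. Here $C$ is the current total cost, and $i-1$ is the number of hits so far. Contracting the gambles to skips gives a run of $\sigma$.

Suppose there are only finitely many hits. Then $i$ is eventually constant, and (5) still holds with $N_X$ counting the gambles. The sum of $1/(1+C)$ over the gambles between times $t_0$ and $t$ is at least $(N_X(t)-N_X(t_0))/(1+C(t))$. By (5), the tails of this series do not tend to $0$. So the conditional hit probabilities have an infinite sum. By Lévy's conditional Borel–Cantelli lemma, this case has probability $0$.

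Hence there are infinitely many hits. By the same lemma, for each $\varepsilon>0$ infinitely many of them have $|\zeta|\le\varepsilon$. The cost accumulated before the $i$-th hit is $O(a/i)$. So the direction of $u$ is a limit point of the directions of $(C_1,C_2)$. ∎

### 4.7 Proofs of the theorems

*Proof of Theorems 1 and 2.* Consider the finite MDP on $S$ in which a run pays $\lambda(E)$ for the maximal end component $E$ in which it ends. By Lemma 7, its least expected payment is at most $\mathrm{Val}$.

Minimizing this payment is a standard reachability problem [3]. We first restrict to the symbols and moves that allow us to reach components of finite value almost surely. If $s_0$ is removed, the value is $\infty$. Otherwise linear programming gives the rational optimum, a set of components in which to stay, and a pure memoryless strategy for reaching them.

In each chosen component we steer to the main loop of Lemma 11 and then follow that strategy. Until then, procedures are treated in any fixed way. This attains the optimum, since $\mathcal R$ ignores prefixes.

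With $\lambda_{\rm fin}$ and Lemma 10, the same argument gives $\mathrm{Val}_{\rm fin}$. The last main symbol tells the system which selector to use. All constructions consist of polynomially many graph computations and linear programs.

If every move of the given RMDP has a nonzero cost, then no loop is idle and the two programs coincide. In the second example of Section 3 we have $\Gamma=\{X\}$, and the programs give $\lambda=0$ and $\lambda_{\rm fin}=1$. ∎

*Proof of Theorem 3.* Let $v$ be the supremum of the acceptance probabilities of a probabilistic finite automaton. It is undecidable whether $v>2/3$ or $v\le1/3$, given that one of the two holds [18]. We build a terminating RMDP with return values and $\mathrm{Val}=1-v$.

The procedures are $X$, the letters of the automaton, and an extra letter $\#$. The control states are *write* and the states of the automaton. The moves are as follows; costs not mentioned are zero.

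- In any control state, the main move $s\to Xs$ costs $(1,1)$ and enters *write*.
- In *write* with $X$ on top, the system may choose a letter $a$ and play $X\to Xa\mid\epsilon$. It may instead stop, which pops $X$ and enters the initial state of the automaton.
- In *write*, a letter on top is replaced by $X$.
- In a state of the automaton, an ordinary letter is popped and read by the automaton. Popping $\#$ costs $(0,1)$ in an accepting state and $(1,1)$ otherwise, and restarts the automaton.

While the system writes, the number of letters on the stack performs a fair random walk. So every call returns almost surely.

Whenever the automaton starts, the word up to the next $\#$ is already fixed. Thus each unit of $c_2$ comes with a unit of $c_1$ with conditional probability at least $1-v$. By Azuma's inequality, $\mathcal R\ge1-v$ almost surely.

Conversely, let a word $x$ be accepted with probability $p$. The system writes so as to build the stack content $(x\#)^b$, and stops if it succeeds. As before, $b=i(1+C)$ after $i-1$ successes. A success has probability of order $1/b$, and between successes $C$ grows by $2$ per call. The harmonic series diverges, so there are almost surely infinitely many successes. As in Lemma 11, this gives $\mathcal R\le1-p$. Hence $\mathrm{Val}=1-v$, and an approximation within $1/8$ would separate the two cases. ∎

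## 5 Conclusions and Future Work

We have shown that ratio-optimal synthesis remains exactly solvable in polynomial time for terminating single-exit recursion, even when the ratio does not converge. The fractional linear program of the finite case survives with two changes. It must be restricted to the moves that can dominate a run. For strategies with unbounded memory, its balance equations must also be relaxed on the idle loops that can be called often enough.

Our results do not cover procedures that may fail to return, where Lemma 4 breaks down. The gambling strategy exploits the limit inferior, so the limit superior needs a separate analysis. That analysis would also be a first step towards recursive environments that are partly adversarial.
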